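\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bO}{\partial\Omega}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Boundary null controls of the heat equation:\\ a frequency gap, chattering, and the failure of the classical maximum principle in $L^q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dirichlet boundary controls of minimal $L^q(0,T;L^r)$ norm, $1<q\le\infty$, $2\le r\le\infty$, which steer the heat equation to zero in a smooth bounded domain of any dimension. When the control acts on the whole boundary, we prove that the maximum principle never holds with an adjoint final datum in a Sobolev space, whatever the horizon and the nonzero initial state. Along a subsequence, the Fourier coefficients of this datum grow at least like $e^{\delta\sqrt{\lambda_k}}$, where $\delta>0$ depends only on the domain. In a ball, the exact exponent of every multiplier with integrable normal derivative is the radius. For time optimal controls under a pointwise bound, acting on an arbitrary open part of the boundary, we again exclude all Sobolev data, and we show that the control has infinite variation near every point of that part at the final time. These results rest on a frequency gap shared by all bounded null controls. An application to the dual minimizers of semidiscrete approximations is given.
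\end{abstract}

\section{Introduction}

Consider the heat equation with Dirichlet boundary control
\begin{equation}\label{heat}
\partial_ty=\Delta y\ \text{ in }(0,T)\times\Omega,\qquad y=u1_\Gamma\ \text{ on }(0,T)\times\bO,\qquad y|_{t=0}=y_0,
\end{equation}
where $\Omega\subset\R^n$ is a smooth bounded domain, $\Gamma$ is an open part of its boundary and $y_0\in L^2(\Omega)$. Among the controls which give $y|_{t=T}=0$, we are interested in those of minimal $L^q$ norm. The case $q=\infty$ contains the time optimal control problem.

In finite dimension these controls are given by the Pontryagin maximum principle, in terms of the final datum of an adjoint state. For \eqref{heat}, the finite codimension condition used in infinite dimensional versions of the principle is not available; see \cite{Fat,LLZ}. Nguyen \cite{Ngu} points this out and turns to convex duality, as in \cite{CGL}, in order to compute $L^q$ controls by semidiscretization. But the difficulty returns. In \cite{Ngu}, as in the work of Labb\'e and Tr\'elat \cite{LT} for $q=2$, strong convergence to the optimal control is obtained under the hypothesis that the discrete dual minimizers stay bounded. Their limit is then exactly the adjoint datum that the maximum principle would provide. For which initial states does such a datum exist?

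The failure of a sufficient condition does not answer this question. For $q=2$ the dual problem is known to be severely ill-posed \cite{MuZ}, and Micu and Zuazua \cite{MiZ} showed in dimension one that its solution may lie outside every Sobolev space, even for very regular $y_0$. Upper bounds for its singularity follow from \cite{FCZ,EZ}. For $q=\infty$, the bang-bang property is proved without the classical maximum principle \cite{Sch}, or with adjoint states which are allowed to blow up at the final time \cite{WXZ}. To our knowledge, it was not known whether they must blow up. When $q\neq2$ the optimality system is nonlinear, and the explicit computations of the quadratic case are lost.

We prove that \textbf{the adjoint datum exists for no nonzero initial state}, in two situations and in every dimension. The first is control on the whole boundary, which is the setting of the example in \cite{Ngu}, for all norms $L^q(0,T;L^r)$ with $1<q\le\infty$ and $2\le r\le\infty$. There we find the order of the singularity, and its exact exponent in a ball. The second is time optimal control under a pointwise bound, on an arbitrary open $\Gamma$. There we also prove that \textbf{every optimal control chatters near every point of $\Gamma$}. For comparison, an example with infinitely many switchings was recently constructed in \cite{Chr} for a one dimensional tracking problem.

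The proofs compare two ranges of frequencies. At time $T-s$, a null control has almost no component with both time frequency $\ll s^{-2}$ and tangential frequency $\ll s^{-1}$. The normal derivative of a mildly singular adjoint state, suitably normalized, has almost nothing else. The two are therefore nearly orthogonal, whereas the maximum principle says that they are aligned.

Several tools are classical. The Carleman computation is that of \cite{FI}, the study of the normal roots at the boundary follows the idea of \cite{LR}, and the quadratic weights are those used for reachable sets in \cite{DE}. The new points are the frequency gap, the complementary estimate for adjoint states, and their combination.

The paper is organized as follows. Section 2 recalls the facts on null controllability that we need. In Section 3 we obtain generalized multipliers by duality. The main results are stated in Section 4 and proved in Section 5. Section 6 applies them to semidiscrete approximations. Two lemmas are proved in an Appendix.

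\section{A short review on boundary null controllability}

Throughout, $\Omega\subset\R^n$, $n\ge1$, is bounded, connected and of class $C^\infty$, and $\Gamma\subset\bO$ is open and nonempty. We write $\nu$ for the outer normal and $d(x)=\operatorname{dist}(x,\bO)$. We denote by $\rho$ the largest number such that every boundary point is touched by a ball of radius $\rho$ contained in $\Omega$, and by $R$ the radius of the smallest ball containing $\Omega$. Controls are real valued and are extended by zero to $\bO$.

\emph{All functions are written in the variable $s=T-t$}, so that the final time is $s=0$. Let $A=-\Delta$ with Dirichlet condition, with eigenvalues $\lambda_k$ and orthonormal eigenfunctions $e_k$. Let $H:L^2(\bO)\to L^2(\Omega)$ be the harmonic extension, which is bounded. For $u\in L^1(0,T;L^2(\bO))$, the solution of \eqref{heat} is the function $y\in C([0,T];D(A)')$ such that
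\begin{equation}\label{state}
\partial_sy=A(y-Hu),\qquad y(T)=y_0 .
\end{equation}
We call $u$ a \emph{null control} for $y_0$ if $y(0)=0$.

An \emph{adjoint state} is a real series
\[
\varphi(s)=\sum_k\varphi_ke^{-\lambda_ks}e_k
\]
which converges in $L^2(\Omega)$ for every $s>0$. Its \emph{observation} is $g=-\partial_\nu\varphi$. We measure the singularity of the final datum $\sum\varphi_ke_k$ by
\[
\delta(\varphi)=\limsup_{k\to\infty}\frac{\log^+|\varphi_k|}{\sqrt{\lambda_k}}\in[0,\infty].
\]
We say that $\varphi$ has \emph{finite order} if the $\varphi_k$ grow at most polynomially, that is, if the datum belongs to some space $D(A^N)'$. In that case $\delta(\varphi)=0$.

By \eqref{state}, $u$ is a null control if and only if
\begin{equation}\label{moment}
\int_0^T\!\!\int_\Gamma ug=-\langle y_0,\varphi(T)\rangle
\end{equation}
for all adjoint states with finitely many terms.

\begin{Lemma}\label{obs}
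Every $y_0\in L^2(\Omega)$ has a null control with $\|u\|_{L^\infty}\le C_T\|y_0\|_{L^2}$. Every adjoint state satisfies
\[
\|\varphi(s)\|_{L^2(\Omega)}\le Ce^{C/s}\|g\|_{L^1((s/2,s)\times\Gamma)},\qquad 0<s\le T .
\]
In particular, $\delta(\varphi)<\infty$ if $g\in L^1((0,T)\times\Gamma)$.
\end{Lemma}

\begin{proof}
For interior control, bounded null controls of cost $Ce^{C/T'}$ in any time $T'\le T$ are given by \cite[Theorem 3.1]{FCZ}. Let the state evolve freely during half of the time, so that it becomes bounded. Then enlarge $\Omega$ smoothly across $\Gamma$, control from the added part and take the trace. By the parabolic maximum principle this is a bounded boundary control, with a cost of the same form. The inequality follows by duality. Finally, use $|\varphi_k|\le e^{\lambda_ks}\|\varphi(s)\|_{L^2}$ with $s=\lambda_k^{-1/2}$.
\end{proof}

\section{Duality}

Let $1<q\le\infty$ and $2\le r\le\infty$, with conjugate exponents $p$ and $r'$. We minimize the mixed Lebesgue norm $\|u\|_{L^q(0,T;L^r(\Gamma))}$ among null controls. A \emph{multiplier} for $u$ is an adjoint state $\varphi\ne0$ such that, for some $c_*>0$ and almost every $s\in(0,T)$,
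\begin{equation}\label{MP}
\|u(s)\|_{L^r(\Gamma)}\le c_*\|g(s)\|_{L^{r'}(\Gamma)}^{p-1},\qquad
\int_\Gamma u(s)g(s)=c_*\|g(s)\|_{L^{r'}(\Gamma)}^{p}.
\end{equation}
For $p=1$ the first condition reads $\|u(s)\|_{L^r}\le c_*$. This is the maximum condition of Pontryagin. For $r=2$ and $q<\infty$ it is the formula $u=c_*\|g\|^{p-2}g$ of \cite{Ngu}, and for $q=r=\infty$ it says that $u=c_*\operatorname{sign}g$ where $g\neq0$. The \emph{classical} maximum principle asks in addition that the final datum belong to $L^2(\Omega)$. Without this requirement a multiplier always exists, by a standard argument (compare \cite{WXZ}).

\begin{Proposition}\label{exist}
Let $y_0\ne0$. There is a null control of minimal norm, and every such control has a multiplier with $g\in L^p(0,T;L^{r'}(\Gamma))$.
\end{Proposition}

\begin{proof}
Existence follows from Lemma \ref{obs} and weak-$*$ compactness. Let $u$ be minimal, with norm $m>0$. By the Hahn--Banach theorem and \eqref{moment}, the form $g\mapsto\iint ug$ has norm $m$ on the subspace of $L^p(L^{r'})$ formed by the observations of finite sums. Hence there are finite sums $\varphi^j$ with $\|g^j\|=m'$ and $\iint ug^j\to mm'$, where we take $m'=m^{q-1}$ if $q<\infty$ and $m'=1$ otherwise.

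By Lemma \ref{obs}, a subsequence converges, smoothly for $s>0$, to an adjoint state $\varphi$. It is not zero, since $-\langle y_0,\varphi(T)\rangle=mm'$. The nonnegative functions of $s$
\[
\tfrac1q\|u\|_{L^r}^q+\tfrac1p\|g^j\|_{L^{r'}}^p-\int_\Gamma ug^j\quad(q<\infty),\qquad
m\|g^j\|_{L^{r'}}-\int_\Gamma ug^j\quad(q=\infty)
\]
have integrals tending to zero. Fatou's lemma gives \eqref{MP} and $g\in L^p(L^{r'})$.
\end{proof}

\textbf{Remark 3.1.} A time optimal control under the constraint $\|u(s)\|_{L^r}\le c_*$ has minimal $L^\infty(L^r)$ norm for the optimal horizon. Otherwise, take a null control of norm less than $c_*$ and delete a short initial piece of it. The resulting small error on the initial state is corrected by Lemma \ref{obs}, and zero is reached sooner.

\section{The main results}

\begin{Theorem}\label{TLq}
Let $\Gamma=\bO$. There is $\delta_0>0$, depending only on $\Omega$, with the following property. Let $T>0$, $1<q\le\infty$, $2\le r\le\infty$, let $u\in L^q(0,T;L^r(\bO))$ be a null control, and let $\varphi$ be a multiplier for $u$.
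\begin{enumerate}
\item[(i)] One has $\delta(\varphi)\ge\delta_0$. In particular, $\varphi$ does not have finite order.
\item[(ii)] Suppose that $g\in L^1((0,T)\times\bO)$, which is automatic if $q<\infty$. Then $\delta(\varphi)\le R$. If moreover $\Omega$ is a ball, then $\delta(\varphi)=R$.
\end{enumerate}
\end{Theorem}

Thus the classical maximum principle fails for every $y_0\ne0$ and every $T$. In a ball, the exponent of the multiplier given by Proposition \ref{exist} is independent of $y_0$, $T$, $q$ and $r$.

For $x\in\bO$ and $M\ge1$, set
\[
B_M(s,x)=(s,s+Ms^2)\times\big(\bO\cap B(x,Ms)\big).
\]

\begin{Theorem}\label{Tbang}
Let $\Gamma\subset\bO$ be any nonempty open set and $y_0\neq0$. Let $u$ be a null control of minimal $L^\infty((0,T)\times\Gamma)$ norm, for instance a time optimal control under the bound $|u|\le c_*$.
\begin{enumerate}
\item[(i)] The control $u$ has no multiplier of finite order.
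\item[(ii)] One has $|u|=\|u\|_{L^\infty}$ almost everywhere on $(0,T)\times\Gamma$. There is $C=C(\Omega)$ such that, for every $M\ge1$, all sufficiently small $s$ and all $x\in\bO$,
\begin{equation}\label{mean}
\frac1{|B_M(s,x)|}\Big|\iint_{B_M(s,x)}u\Big|\le\frac CM\|u\|_{L^\infty}.
\end{equation}
The total variation of $u$ in $(0,s_1)\times V$ is infinite for every $s_1\in(0,T)$ and every nonempty open $V\subset\Gamma$.
\end{enumerate}
\end{Theorem}

So, for $M$ large, each of the two extreme values fills about half of every such box in the controlled region.

Both theorems come from a property of null controls which does not involve optimality. For small $h>0$ put $\theta=s/h$. On $\mathcal H=L^2(\R_\theta\times\bO)$ consider the commuting self-adjoint operators $D_\theta=-i\partial_\theta$ and $\Lambda=(1-\Delta_{\bO})^{1/2}$, with $\Lambda=1$ if $n=1$. Set
\[
\Pi_h(\tau,\xi)=1_{\{|hD_\theta|\le\tau\}}1_{\{h\Lambda\le\xi\}},\qquad
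\mathcal E=\Big\{(\tau,\xi)\in[0,\infty)^2:\ \xi^2+\frac{\tau^2}{\rho^2}<\frac{\rho^2}4\Big\}.
\]
Near $s=h$, the projector $\Pi_h(\tau,\xi)$ keeps time frequencies up to $\tau/h^2$ and tangential frequencies up to $\xi/h$. We write $O(h^\infty)$ for a quantity which is $O(h^N)$ for every $N$.

\begin{Theorem}\label{Tgap}
For every $(\tau,\xi)\in\mathcal E$ there is an open interval $I\ni1$ such that, for every null control $u\in L^\infty(0,T;L^2(\bO))$ and every $\chi\in C_c^\infty(I)$,
\[
\big\|\Pi_h(\tau,\xi)\big[\chi(\theta)u(h\theta,\cdot)\big]\big\|_{\mathcal H}=O(h^\infty)\qquad(h\to0).
\]
\end{Theorem}

\textbf{Remark 4.1.} The threshold $\rho^2/2$ for $\tau$ is optimal in the ball $B(0,R)$. Indeed,
\[
y(s,x)=\int_0^st^{-n/2}e^{(|x|^2-R^2)/4t}\int_{S^{n-1}}\cos\frac{R\,x\cdot e}{2t}\,de\,dt
\]
solves $\partial_sy+\Delta y=0$ and vanishes at $s=0$. By stationary phase, its boundary value is $cs^{3/2}\sin\big(R^2/2s-(n-1)\pi/4\big)+O(s^{5/2})$ with $c\ne0$.

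\section{Proof of the main results}

Cutoff functions are smooth with values in $[0,1]$, and $\chi\prec\tilde\chi$ means that $\tilde\chi=1$ near $\supp\chi$. We fix a cutoff $\chi_0\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$. The intervals $I\ni 1$ are contained in $(1/2,2)$. The letters $C,c,N$ denote positive constants independent of $h$, which may change from line to line. Near $\bO$ we use normal coordinates $(x',d)$, and we put $X=d/h$.

\subsection{Two lemmas}

The following lemmas are proved in the Appendix. For $\sigma=\pm1$ let $P_\sigma=\sigma\partial_s+\Delta$, so that $P_+y=0$ and $P_-\varphi=0$. For a smooth function $\psi(x)$ put $W=|\nabla\psi|^2+\sigma\psi$. We say that $\psi$ is \emph{$\sigma$-admissible} at a point if there is $\kappa\in\R$ such that, at this point,
\begin{equation}\label{adm}
\psi''\ge-\kappa\,\mathrm{Id},\qquad(\sigma-2\kappa)W+\nabla\psi\cdot\nabla W>0 .
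\end{equation}
This is an open condition on the $2$-jet of $\psi$.

\begin{Lemma}\label{carl}
Let $\psi$ be $\sigma$-admissible on a compact set $\mathcal K\subset\overline\Omega$. There are $\eps_0,s_0,C>0$ with the following property. If $\phi=\psi(x)/s+\vartheta(s)$ with $s^2|\vartheta'|+s^3|\vartheta''|\le\eps_0$, then
\[
\|e^\phi f\|_{L^2}^2\le C\|e^\phi P_\sigma f\|_{L^2}^2+C\int\!\!\int_{\bO}s^{-1}(\partial_\nu\psi)_+|e^\phi\partial_\nu f|^2
\]
for every $f\in C_c^\infty((0,s_0);H^2\cap H_0^1(\Omega))$ with spatial support in $\mathcal K$.
\end{Lemma}

\begin{Lemma}\label{loc}
Let $\mathcal Q(\theta)$ be a family of pseudodifferential operators of order zero on $\bO$, bounded in this class with all its derivatives in $\theta$. Let $S$ be one of $\pm D_\theta$, $\pm\Lambda$. Then, for every $N$, every $l\in\R$ and every $k>0$,
\[
\|1_{\{S\le l\}}\,\mathcal Q\,1_{\{S\ge l+k\}}\|_{\mathcal H\to\mathcal H}\le C_Nk^{-N}.
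\]
The constants are uniform for bounded sets of such families.
\end{Lemma}

\subsection{The frequency gap: proof of Theorem \ref{Tgap}}

We need a version of the theorem for controls which may decay like $e^{-K/s}$.

\begin{Proposition}\label{Pgap}
Let $(\tau,\xi)\in\mathcal E$ and $K\ge0$. There are an interval $I\ni1$ and $\eps_1>0$ with the following property. Let $b\in C^\infty(0,\infty)$, $K_0\in\R$ and a cutoff $\chi_3\in C_c^\infty(I)$ be such that $\|b-K\|_{C^2}\le\eps_1$ and $\chi_3=1$ near $\supp(b-K_0)$. Put $\tilde w=e^{b(s/h)/s}$. Let $u$ be a null control such that
\[
\int_0^s\|u\|_{L^2(\bO)}\le Ce^{-K_0/s}\quad(0<s<T).
\]
Suppose that, along a sequence $h\to0$, one has $\tilde w\|u\|_{L^2(\bO)}\le\tilde M_h$ on $(h/4,4h)$, where $\tilde M_h\ge e^{c/h}$. Then, along this sequence,
\[
\|\Pi_h(\tau,\xi)(\chi_3\tilde wu)\|_{\mathcal H}=O(h^\infty)\tilde M_h .
\]
\end{Proposition}

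\begin{proof}
\emph{Step 1: the weight.} Choose $0<\eta_1<\eta_2<\eta<\rho/2$ with
\begin{equation}\label{eta}
\xi^2+\frac{\tau^2}{4\eta_1^2}<\eta_1^2,
\end{equation}
and $\kappa\in(\eta/\rho,1/2)$. Let $\Psi(0)=0$ and let $\Psi'$ be a slight mollification of $(\eta-\kappa d)_+$. Then $\Psi'(0)=\eta$, $\Psi'\ge0$, $\Psi''\ge-\kappa$, and $\Psi'=0$ near $[\rho,\infty)$. Hence $\Psi'\le\kappa(\rho-d)$ for $d<\rho$.

On $\{d<\rho\}$ the function $d$ is smooth, and comparison with the inner balls gives
\[
d''\ge-(\rho-d)^{-1}(\mathrm{Id}-\nabla d\otimes\nabla d).
\]
Therefore $\psi=K+\Psi(d)$ is smooth on $\overline\Omega$ and $\psi''\ge-\kappa\,\mathrm{Id}$. For $\sigma=+1$ we have $W>0$ and
\[
\nabla\psi\cdot\nabla W=2\psi''(\nabla\psi,\nabla\psi)+|\nabla\psi|^2\ge0 .
\]
So $\psi$ is $(+)$-admissible on all of $\overline\Omega$, and $\partial_\nu\psi<0$.

\emph{Step 2: the state is confined to a boundary layer.} Fix $N_1\ge3$ and put $\ell=h^{N_1}$. Extend $y$ and $u$ by zero to $s<0$. Since $y(0)=0$, equation \eqref{state} still holds. Let $Y$ and $U$ be their convolutions with a mollifier of width $\ell$ supported in $(\ell,2\ell)$. They vanish for $s\le\ell$, and $Y-HU=A^{-1}\partial_sY$. Thus $Y$ is smooth in $s$ with values in $L^2(\Omega)$, $\|Y(s)\|_{L^2}\le C/\ell$, the function $Y-HU$ is smooth with values in $H^2\cap H^1_0$, and $P_+Y=0$.

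On $(h/4,4h)$ the weight $\tilde w$ varies by a bounded factor on intervals of length $h^2$. The hypotheses therefore give, for $j=0,1$ and $0<s<T$,
\[
e^{K_0/s}\|\partial_s^jU\|_{L^2(\bO)}\le h^{-N},\qquad\tilde w\|\partial_s^jU\|_{L^2(\bO)}\le h^{-N}\tilde M_h .
\]
Put $Y_1=\chi_0(d/\ell)HU$. Interior estimates for harmonic functions give
\[
\|P_+Y_1\|_{L^2(\Omega)}\le C\ell^{-2}\big(\|U\|_{L^2(\bO)}+\|\partial_sU\|_{L^2(\bO)}\big).
\]
On $\supp Y_1$ we have $d\le\ell\le s$, so $e^{\Psi(d)/s}\le C$ there.

Apply Lemma \ref{carl}, with $s_0<T$, to $\chi_0(s/s_0)(Y-Y_1)$. There is no boundary term. For $\eps_1$ small we may take either $\vartheta=(b(s/h)-K)/s$ or $\vartheta=(K_0-K)/s$. We obtain, with norms in $L^2((0,s_0/2)\times\Omega)$,
\begin{equation}\label{layer}
\|\tilde we^{\Psi(d)/s}Y\|\le h^{-N}\tilde M_h,\qquad\|e^{(K_0+\Psi(d))/s}Y\|\le h^{-N}.
\end{equation}

\emph{Step 3: low frequencies cannot decay so fast.} Take $I$ and $d_0$ so small that $\Psi(d)/\theta\ge(\eta_2+c)d$ for $d\le2d_0$ and $\theta$ near $\overline I$. Let $J(x',d)$ be the volume density, with $J(x',0)=1$. Then $J^{1/2}\Delta J^{-1/2}=\partial_d^2+\mathcal L(d)$, where $\mathcal L(d)$ is a smooth family of differential operators on $\bO$, and
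\[
\mathcal L(d)+\Lambda^2=\Lambda^2\mathcal Q_d+c_1(x').
\]
Here $c_1$ is a smooth function, and $\mathcal Q_d$ has order zero and norm $O(d)$.

Regard $v=J^{1/2}\chi_3(\theta)\chi_0(d/d_0)\tilde wY$ as a function of $X\ge0$ with values in $\mathcal H$. Put $\|v\|_*=\|e^{\eta_2X}v\|_{L^2(0,\infty;\mathcal H)}$. By \eqref{layer}, $\|v\|_*\le h^{-N}\tilde M_h$. The equation $P_+Y=0$ becomes
\[
\partial_X^2v=\omega^2v+\mathcal Rv+f_0,\qquad\omega^2=h^2\Lambda^2-K-ihD_\theta,
\]
\[
\mathcal R=\big((b/\theta)'+K\big)-h^2\Lambda^2\mathcal Q_{hX}-h^2c_1 .
\]
We cut off the first term of $\mathcal R$ outside a slightly larger interval than $I$.

The source satisfies $\|f_0\|_*=O(h^\infty)\tilde M_h$. Indeed, the term containing $\chi_3'$ is $O(h^{-N})$ by the second estimate in \eqref{layer}, and $\tilde M_h\ge e^{c/h}$. The other terms are supported in $d_0/2\le d\le d_0$. They are $O(e^{-c/h})\tilde M_h$ by the first estimate and interior parabolic regularity on boxes of size $h^2\times h$.

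Let $\Pi_j=\Pi_h(\tau+j\sqrt h,\xi+j\sqrt h)$ for $0\le j\le h^{-1/4}$. For a complex number $\omega$,
\[
|\operatorname{Re}\omega|<\eta_1\iff\operatorname{Re}\omega^2+\frac{(\operatorname{Im}\omega^2)^2}{4\eta_1^2}<\eta_1^2 .
\]
By \eqref{eta} and $K\ge0$, it follows that $\|\omega^{-1}\sinh(\omega X)\Pi_j\|\le Xe^{\eta_1X}$ for small $h$. Since $v$ vanishes for large $X$,
\[
\Pi_jv(X)=\int_X^\infty\frac{\sinh\omega(X'-X)}{\omega}\,\Pi_j(\mathcal Rv+f_0)(X')\,dX' .
\]
Hence, with $C_0$ depending only on $\eta_2-\eta_1$,
\[
\|\Pi_jv\|_*+\|\Pi_jv(0)\|_{\mathcal H}\le C_0\|\Pi_j(\mathcal Rv+f_0)\|_* .
\]
If $I$, $\eps_1$ and $d_0$ are small, independently of $N_1$, then $C_0\|\Pi_j\mathcal R\|\le1/2$. By Lemma \ref{loc} with $k=h^{-1/2}$, we have $\|\Pi_j\mathcal R(1-\Pi_{j+1})\|=O(h^\infty)$ uniformly in $j$ and $X$. Therefore
\[
\|\Pi_jv\|_*+\|\Pi_jv(0)\|_{\mathcal H}\le\tfrac12\|\Pi_{j+1}v\|_*+O(h^\infty)\tilde M_h .
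\]
Iterating $\lfloor h^{-1/4}\rfloor$ times gives $\|\Pi_0(\chi_3\tilde wU)\|_{\mathcal H}=O(h^\infty)\tilde M_h$.

\emph{Step 4: removing the mollifier.} Let $f=\Pi_0f$ be a unit vector of $\mathcal H$. Then $\|\partial_\theta f\|\le\tau/h$, and $|\partial_\theta\log\tilde w|\le C/h$ near $\overline I$. Moving the convolution onto $\chi_3\tilde wf$, we get
\[
|\langle\chi_3\tilde w(U-u),f\rangle|\le C\ell h^{-2}\tilde M_h .
\]
Since $N_1$ is arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tgap}]
Apply the proposition to a pair $(\tau',\xi')\in\mathcal E$ with $\tau'>\tau$ and $\xi'>\xi$. Take $K=K_0=0$, $\chi\prec\chi_2\prec\chi_3$ and $b=\eps\theta\chi_2(\theta)$ with $\eps>0$ small. Then $\tilde w=e^{\eps\chi_2/h}$, and we may take $\tilde M_h=Ce^{\eps/h}$. Since $\chi u=e^{-\eps/h}\chi\cdot\chi_3\tilde wu$, the result follows from Lemma \ref{loc} applied to $\mathcal Q=\chi$.
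\end{proof}

\subsection{The frequencies of an adjoint state}

Let $\varphi\ne0$ be an adjoint state with $\delta=\delta(\varphi)<\infty$. From now on $\sigma=-1$, so that $W=|\nabla\psi|^2-\psi$, and ``admissible'' means $(-)$-admissible. Define the rates of decay, as $s\to0$,
\begin{align*}
a(x)&=\sup\big\{\alpha\in\R:\ \textstyle\sup_V|\varphi(s)|=O(e^{-\alpha/s})\text{ for a neighborhood $V$ of $x$ in }\overline\Omega\big\},\\
a_*&=\sup\big\{\alpha\in\R:\ \textstyle\sup_{\bO}|g(s)|=O(e^{-\alpha/s})\big\}.
\end{align*}
The function $a$ is lower semicontinuous on $\overline\Omega$.

Since $\delta'\sqrt\lambda-\lambda s\le\delta'^2/4s$, every derivative of $\varphi$ is $O(e^{\delta'^2/4s})$ for every $\delta'>\delta$. The exponent does not depend on the order of the derivative. So, by interpolation, the supremum norm in the definition of $a$ may be replaced by the $L^2(V)$ norm or by any $C^m(V)$ norm. The same interpolation on $[s,2s]\times\bO$ shows that
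\begin{equation}\label{L1}
a_*\ge0\quad\text{if }g\in L^1((0,T)\times\bO).
\end{equation}
Finally, using $|\varphi_k|\le e^{\lambda_ks}\|\varphi(s)\|_{L^2}$ and $\varphi\ne0$, we find
\begin{equation}\label{mina}
a_*\ge\min_{\overline\Omega}a=-\delta^2/4 .
\end{equation}

A \emph{barrier} on a compact set $E\subset\overline\Omega$ is a smooth function $\psi$ which is admissible on $E$, with $\psi\le a$ on $E$ and $\psi<a$ at all other points of a neighborhood of $E$. Given a barrier, we make the following choices, in this order. We take a cutoff $\zeta(x)$, equal to $1$ near $E$ and supported close to $E$, and a small interval $I\ni1$. We take cutoffs $\chi_1\prec\chi_2\prec\chi_3$ in $C_c^\infty(I)$ with $\chi_1(1)=1$. We take a small $\eps>0$. Then we put
\begin{equation}\label{z}
\phi=\frac{\psi(x)-\eps+2\eps\chi_1(\theta)}s,\quad z=e^\phi\chi_3(\theta)\zeta\varphi,\quad G=-\partial_\nu z=e^\phi\chi_3\zeta g,\quad M_h=\sup|G| .
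\end{equation}

\begin{Lemma}\label{bar}
The function $e^\phi P_-(e^{-\phi}z)$ is $O(h^\infty)$ with all its derivatives, and $\|z\|_{C^m}\le h^{-N_m}(1+M_h)$ for every $m$. If $\psi(x_0)=a(x_0)$ for some $x_0\in E$, then $M_h\ge e^{\eps/2h}$ along a sequence $h\to0$.
\end{Lemma}

\begin{proof}
On $\supp\chi_3'\times\supp\zeta$ we have $s\phi=\psi-\eps<a$. On $\supp\nabla\zeta$ we have $s\phi\le\psi+\eps<a$ if $\eps$ is small. This proves the first assertion. Lemma \ref{carl} then gives $\|z\|_{L^2}\le h^{-N}(1+M_h)$. The function $z$ has compact support in time and solves a Dirichlet heat equation whose lower order coefficients have derivatives of polynomial size in $1/h$. Parabolic regularity gives the second assertion.

If $M_h\le e^{\eps/2h}$ for all small $h$, we obtain $|\varphi(h,x)|\le h^{-N}e^{-(\psi(x)+\eps/2)/h}$ near $x_0$. Hence $a(x_0)\ge\psi(x_0)+\eps/2$.
\end{proof}

We shall often use the following consequence.

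\medskip
\noindent\textbf{Contact principle.} \emph{If $\psi\le a$ near $x_0$, $\psi(x_0)=a(x_0)$, and $\psi$ is admissible at $x_0$, then $x_0\in\bO$ and $\psi(x_0)\ge a_*$.}
\medskip

Indeed, $\psi-|x-x_0|^4$ is a barrier on $\{x_0\}$. If the conclusion failed, $M_h$ would be bounded for small $\supp\zeta$ and small $\eps$, contrary to Lemma \ref{bar}.

\begin{Proposition}\label{Padj}
Let $\psi$ be a barrier on $E\subset\bO$. Suppose that $|\nabla\psi|\le\mu$ and $W\le W_0$ on $E$, where $\mu,W_0>0$. Let $\tau,\xi\ge0$ satisfy
\[
\xi^2+\frac{\tau^2}{4\mu^2}>W_0 .
\]
Assume that $\tau\xi=0$, or that $\nabla\psi$ is normal to $\bO$ on $E$. If $\supp\zeta$ is close enough to $E$, $I$ is small enough, and then $\eps$ is small enough,
\[
\|1_{\{|hD_\theta|\ge\tau\}}1_{\{h\Lambda\ge\xi\}}G\|_{\mathcal H}=O(h^\infty)(1+M_h).
\]
\end{Proposition}

\begin{proof}
We work in $L^2(0,\infty;\mathcal H)$, with the product metric. Put $\nabla_h=(\partial_X,h\nabla_{\bO})$ and $\|f\|_1^2=\|f\|^2+\|\nabla_hf\|^2$. On functions vanishing at $X=0$, the operator $-h^2e^\phi P_-e^{-\phi}$ has the sesquilinear form
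\[
\mathfrak p(f,f')=\langle h\partial_\theta f,f'\rangle+\langle(\mathrm{Id}+\mathsf E)\nabla_hf,\nabla_hf'\rangle+\langle\beta\cdot\nabla_hf,f'\rangle-\langle\mathcal Vf,f'\rangle .
\]
The coefficients are real and uniformly smooth in $(\theta,x)$. The tensor $\mathsf E$ is symmetric, tangential and $O(d)$, and
\[
\beta=2\theta^{-1}\nabla\psi+O(h),\qquad\mathcal V=\theta^{-2}W+O(\eps+h).
\]
Multiply $\mathsf E$, $\beta$ and $\mathcal V$ by a cutoff equal to $1$ on $\supp\chi_3\times\supp\zeta$. Given $\iota>0$, our choices allow us to assume that, everywhere,
\[
|\mathsf E|\le\iota,\qquad|\beta|\le2\mu+\iota,\qquad\mathcal V\le W_0+\iota .
\]
When $\nabla\psi$ is normal on $E$, we may also assume that the tangential part of $\beta$ is at most $\iota$.

Fix a sign, and for $0\le j\le h^{-1/4}$ let
\[
Q_j=1_{\{\pm hD_\theta\ge\tau-j\sqrt h\}}1_{\{h\Lambda\ge\xi-j\sqrt h\}} .
\]
We claim that, for $\iota$ and $h$ small, $f=Q_jz$ satisfies
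\begin{equation}\label{coer}
|\mathfrak p(f,f)|\ge c\|f\|_1^2 .
\end{equation}
Choose $k\ge0$ and $W_1$ with $W_0<W_1<\xi^2+k^2$, where $k=0$ if $\tau=0$, and $2\mu k<\tau$ otherwise. An integration by parts in the drift term gives
\[
\operatorname{Re}\mathfrak p(f,f)\ge(1-\iota)\|\nabla_hf\|^2-(W_0+\iota+Ch)\|f\|^2 .
\]
This proves \eqref{coer} if $\|\nabla_hf\|^2\ge W_1\|f\|^2$.

Suppose instead that $\|\nabla_hf\|^2<W_1\|f\|^2$. Since $\|h\nabla_{\bO}f\|^2\ge(\xi^2-o(1))\|f\|^2$, we have $\|\partial_Xf\|<k\|f\|$. In particular $\tau>0$. If $\xi=0$, we even have $\|\nabla_hf\|<k\|f\|$. Under either assumption of the proposition, $\|\beta\cdot\nabla_hf\|\le(2\mu k+C\iota)\|f\|$. Hence
\[
|\operatorname{Im}\mathfrak p(f,f)|\ge(\tau-2\mu k-C\iota-o(1))\|f\|^2,
\]
and \eqref{coer} holds again.

Now write
\[
\mathfrak p(Q_jz,Q_jz)=\mathfrak p(z,Q_jz)-\mathfrak p((Q_{j+1}-Q_j)z,Q_jz)-\mathfrak p((1-Q_{j+1})z,Q_jz).
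\]
The first term is $O(h^\infty)(1+M_h)^2$ by Lemma \ref{bar}. So is the third, by Lemmas \ref{loc} and \ref{bar}, after writing each tangential differential operator as $\mathcal Q\Lambda^2$ with $\mathcal Q$ of order zero. In the second term the time derivative drops out by orthogonality, so this term is at most $C\|(Q_{j+1}-Q_j)z\|_1\|Q_jz\|_1$. The $Q_j$ are increasing orthogonal projectors for $\|\cdot\|_1$. Therefore
\[
\|Q_jz\|_1^2\le C\big(\|Q_{j+1}z\|_1^2-\|Q_jz\|_1^2\big)+O(h^\infty)(1+M_h)^2 .
\]
As in the usual hole-filling argument, this gains a factor $C/(C+1)$ at each step. After $\lfloor h^{-1/4}\rfloor$ steps, $\|Q_0z\|_1=O(h^\infty)(1+M_h)$. We conclude with Lemma \ref{bar} and the trace inequality
\[
\|\partial_XQ_0z(0)\|_{\mathcal H}^2\le2\|\partial_XQ_0z\|\,\|\partial_X^2z\| .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{TLq}}

We may assume $\delta<\infty$; in (ii) this follows from Lemma \ref{obs}. If $q<\infty$, then \eqref{MP} gives $c_*\|g\|_{L^{r'}}^{p-1}\le\|u\|_{L^r}$. So $g\in L^p(L^{r'})$, and $a_*\ge0$ by \eqref{L1}.

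\medskip
\emph{Step 1: the obstruction.} We prove the following claim.

\emph{There is no smooth $\psi$ such that $\psi\le a$ near $\bO$, and such that on $\bO$ it is admissible and satisfies $\psi=a_*$, $|\nabla\psi|\le\mu$, $W\le W_0$, where $\mu,W_0>0$ and}
\begin{equation}\label{incl}
\mathcal F:=\Big\{(\tau,\xi)\in[0,\infty)^2:\ \xi^2+\frac{\tau^2}{4\mu^2}\le W_0\Big\}\subset\mathcal E .
\end{equation}

Suppose that such a $\psi$ exists. Then $\psi-d^4$ is a barrier on $E=\bO$, and its gradient is normal there. By \eqref{incl} and compactness, $[0,\infty)^2$ is covered by finitely many rectangles $[0,\tau]\times[0,\xi]$ with $(\tau,\xi)\in\mathcal E$ and finitely many quadrants $[\tau,\infty)\times[\xi,\infty)$ with $(\tau,\xi)\notin\mathcal F$. Put $K=(p-1)a_*\ge0$. Make the choices in \eqref{z} so that Propositions \ref{Pgap} and \ref{Padj} apply to all these sets.

On the boundary, $G=\chi_3wg$ with $w=\exp\big((a_*-\eps+2\eps\chi_1)/s\big)$. By the definition of $a_*$, there is a sequence $h\to0$ along which $M_h\ge e^{\eps/2h}$, while $w|g|\le C$ wherever $\chi_1=0$. Along this sequence, $w|g|\le M_h$ on $(0,T)\times\bO$, and the maximum is attained at a point where $\theta\in\supp\chi_1$.

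Set $\tilde w=w^{p-1}e^{\eps\chi_2/h}$. This weight has the form required in Proposition \ref{Pgap}, with
\[
b=(p-1)(a_*-\eps+2\eps\chi_1)+\eps\theta\chi_2,\qquad K_0=(p-1)(a_*-\eps).
\]
Since $r\ge2$, \eqref{MP} gives $\|u(s)\|_{L^2}\le C\|g(s)\|_{L^\infty}^{p-1}\le Ce^{-K_0/s}$. This implies the integral hypothesis of Proposition \ref{Pgap} if $K_0>0$. If $K_0\le0$, that hypothesis holds because $u\in L^1(L^2)$. We may take $\tilde M_h=Ce^{\eps/h}M_h^{p-1}$.

Decompose $\mathcal H$ according to the joint spectrum of $(|hD_\theta|,h\Lambda)$. The function $\chi_3\tilde wu$ is negligible on the rectangles, and $G$ is negligible on the quadrants. Hence
\[
\langle\chi_3\tilde wu,G\rangle_{\mathcal H}=O(h^\infty)\tilde M_hM_h .
\]
On the other hand, $\|G\|_{C^1}\le h^{-N}M_h$ by Lemma \ref{bar}. So $|G|\ge M_h/2$ on a ball of radius $h^{N'}$ around its maximum point, and $\chi_2=1$ on this ball. By \eqref{MP},
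\[
\langle\chi_3\tilde wu,G\rangle_{\mathcal H}=c_*\int\chi_3^2w\tilde w\|g\|_{L^{r'}}^p\,d\theta\ge c_*e^{\eps/h}\int_{\{\chi_2=1\}}\|G\|_{L^{r'}}^p\,d\theta\ge h^{N''}\tilde M_hM_h .
\]
This contradiction proves the claim.

\medskip
\emph{Step 2: a profile.} Let $\rho_e>0$ be such that every boundary point is touched by an exterior ball of radius $\rho_e$. Put $\mu=R+3$, and fix $\gamma\in(0,1)$ so small that \eqref{incl} holds with $W_0=\gamma$. We construct a smooth convex function $F$ on an interval $[0,l_1]$, with $F'<0$, such that $W=F'^2-F$ satisfies
\begin{equation}\label{F}
F(0)=(R+2)^2,\quad F(l_1)<0,\quad0<W\le\gamma,\quad F'W'=(1+3|F'|/\rho_e)W .
\end{equation}

We use $m=-F'$ as a parameter. Let $m_1^2=(R+2)^2+\gamma$ and $k=1+3m/\rho_e$, and solve
\[
\frac{dW}{dm}=\frac{2mkW}{m^2+kW},\qquad W(m_1)=\gamma .
\]
Since $0<dW/dm<\min(2m,2kW/m)$, the solution exists on $(0,m_1]$ and takes values in $(0,\gamma]$. The function $Z=W/m^2$ satisfies
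\[
-m\frac{d\log Z}{dm}=2-\frac{2k}{1+kZ}\ge\frac{2Z}{1+Z}-\frac{6m}{\rho_e}.
\]
This shows first that $Z$ is bounded below by a positive constant, and then that $Z\to\infty$ as $m\to0$. Fix $m_0$ with $Z(m_0)>1$. For $m\in[m_0,m_1]$ put
\[
l(m)=\int_m^{m_1}\Big(2-\frac1{m'}\frac{dW}{dm}(m')\Big)dm',\qquad F(l(m))=m^2-W(m),\qquad l_1=l(m_0).
\]
Then $l$ is strictly decreasing, $F'=-m$, $F''>0$ and $F'W'=kW$. This proves \eqref{F}. We define
\[
\delta_0=2\sqrt{-F(l_1)},
\]
which depends only on $\Omega$, and we extend $F$ by the constant $F(l_1)$ beyond $l_1$.

Let $\bar d$ be a smooth function with $|\nabla\bar d|=1$. At any point where $\bar d''\le\rho_e^{-1}\mathrm{Id}$ and $0<l+\bar d<l_1$, the function $F(l+\bar d)$ is admissible. Indeed, with $\kappa=|F'|/\rho_e$, the left side of the second inequality in \eqref{adm} equals $\kappa W>0$.

\medskip
\emph{Step 3: proof of (i).} Suppose that $\delta<\delta_0$. By \eqref{mina}, there is $l_*\in[0,l_1)$ with $F(l_*)=\min(a_*,F(0))$. We claim that
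\begin{equation}\label{slide}
a\ge F(l_*+d)\quad\text{on }\overline\Omega .
\end{equation}
The inequality $a\ge F(l+d)$ holds for $l=l_1$. Let $l\ge l_*$ be the least value for which it holds, and suppose that $l>l_*$. By lower semicontinuity there is equality at some $x_0$, and $l+d(x_0)<l_1$ by \eqref{mina}.

Let $x_1$ be the center of the exterior ball at a boundary point nearest to $x_0$, and put $\bar d=|x-x_1|-\rho_e$. Then $\bar d\ge d$ on $\overline\Omega$, with equality at $x_0$, and $\bar d''\le\rho_e^{-1}\mathrm{Id}$. So $F(l+\bar d)$ is admissible at $x_0$ and touches $a$ from below there, with a value at most $F(l)<a_*$. This contradicts the contact principle and proves \eqref{slide}.

Since $F'^2\le F+\gamma$, the function $\sqrt{F+\gamma}$ has slope at most $1/2$. As $d\le R$, it follows that $F(d)>0$ on $\overline\Omega$. By \eqref{mina} and \eqref{slide}, $l_*>0$, and so $F(l_*)=a_*$. The exterior balls give $d''\le\rho_e^{-1}\mathrm{Id}$ on $\bO$. Thus $\psi=F(l_*+d)$ has all the properties excluded in Step 1. This proves (i).

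\medskip
\emph{Step 4: the upper bound.} Let $g$ be integrable, so that $a_*\ge0$. Take $\Omega\subset B(0,R)$. For $\alpha>1$ and $c\le R^2/4$ put
\[
\psi_{\alpha,c}=\alpha\frac{|x|^2-R^2}4+c,\qquad\text{so that}\qquad W=\alpha(\alpha-1)\frac{|x|^2}4+\frac{\alpha R^2}4-c>0 .
\]
This function is admissible everywhere, with $\kappa=-\alpha/2$, and it is at most $c$ on $\overline\Omega$. Increase $c$ from $-\infty$. By the contact principle, $\psi_{\alpha,c}$ cannot touch $a$ as long as $c<\min(a_*,R^2/4)$. Hence
\begin{equation}\label{quad}
a\ge\psi_{\alpha,c}\quad\text{for }c=\min(a_*,R^2/4).
\end{equation}
Letting $\alpha\to1$ gives $a\ge-R^2/4$. By \eqref{mina}, $\delta\le R$.

\medskip
\emph{Step 5: the ball.} Let $\Omega=B(0,R)$, so that $\rho=R$, and suppose that $\delta<R$. There are three cases.

If $a_*\ge R^2/4$, then \eqref{quad} gives $a\ge0$. So $\delta=0$, contrary to (i).

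If $0<a_*<R^2/4$, take $\psi=\psi_{\alpha,a_*}$, $\mu=\alpha R/2$ and $W_0=\mu^2-a_*$. For $\alpha$ close to $1$ we have $\alpha^2W_0<R^2/4$, which implies \eqref{incl}. This contradicts Step 1.

If $a_*=0$, choose $R_1>0$ with $R_1^2<R^2-\delta^2$. On the annulus $R_1\le|x|\le R$ put
\[
\psi=\frac{|x|^2-R^2}4+\eps'\big(e^{-B|x|}-e^{-BR}\big),\qquad\mathsf e=\eps'Be^{-B|x|}.
\]
We take $B>32R^2/R_1^3$. We then take $\eps'>0$ so small that $\mathsf e\le|x|/4$ on the annulus and $\psi<-\delta^2/4$ on $|x|=R_1$. The radial eigenvalue of $\psi''$ is $1/2+B\mathsf e$, and the others are $1/2-\mathsf e/|x|$. For $0\le c\le R^2$, the function $\psi-c$ has $W\le2R^2$. With $\kappa=\mathsf e/|x|-1/2$, the left side of the second inequality in \eqref{adm} is
\[
2\mathsf e\Big(B|\nabla\psi|^2-\frac W{|x|}\Big)>0 .
\]
So $\psi-c$ is admissible.

Let $c$ be the maximum of $\psi-a$ on the annulus. Since $\psi\le0$, we have $c\le R^2/4$. If $c>0$, the maximum is not attained on $|x|=R_1$, and $\psi-c<0=a_*$ violates the contact principle. Hence $\psi\le a$. On $\bO$ we have $\psi=a_*$, $|\nabla\psi|=\mu<R/2$ and $W=\mu^2$. So \eqref{incl} holds with $W_0=\mu^2$, which again contradicts Step 1. The theorem is proved.\qed

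\subsection{Proof of Theorem \ref{Tbang}}

\emph{Proof of (i).} Suppose that $\varphi$ is a multiplier of finite order. Then $\min a=0$, and $ug=c_*|g|$ almost everywhere on $(0,T)\times\Gamma$.

We first show that $D=2\sqrt a$ is finite and $1$-Lipschitz for the geodesic distance $\operatorname{dist}_\Omega$. The wave $v(t)=\sum\varphi_k\cos(t\sqrt{\lambda_k})e_k$ is an even tempered distribution of $t\in\R$ with values in $L^2(\Omega)$. Kannai's formula \cite{Kan} reads
\[
\varphi(s)=(4\pi s)^{-1/2}\langle v,e^{-t^2/4s}\rangle .
\]
For an open set $V\subset\Omega$, it follows that $v=0$ on $(-S,S)\times V$ if and only if $\|\varphi(s)\|_{L^2(V)}=O(e^{-\alpha/s})$ for all $\alpha<S^2/4$. The direct implication is clear. For the converse, test against an element of $L^2(V)$ and push forward by $t\mapsto t^2/4$. We obtain a tempered distribution on $[0,\infty)$ whose Laplace transform at $1/s$ is $O(e^{-\alpha/s})$. By the Phragm\'en--Lindel\"of and Paley--Wiener theorems, it is supported in $[\alpha,\infty)$. This suffices, since even test functions are smooth functions of $t^2$.

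By the Holmgren--John theorem \cite{John}, a distribution solution of the wave equation in $\R\times\Omega$ which vanishes on $(-S,S)\times V$ also vanishes where $|t|<S-\operatorname{dist}_\Omega(x,V)$. Hence $D(x')\ge D(x)-\operatorname{dist}_\Omega(x,x')$ on $\overline\Omega$. As $\min D=0$, the function $D$ is finite and $1$-Lipschitz.

We next construct a barrier at a point of $\Gamma$. Fix $x_1\in\Gamma$ and $\eps'\in(0,1)$. Choose a compact neighborhood $\mathcal N$ of $x_1$ in $\overline\Omega$ such that $\mathcal N\cap\bO\subset\Gamma$ and $\operatorname{dist}_\Omega(x,x_1)\le(1+\eps')|x-x_1|$ on $\mathcal N$. If $x_2\notin\overline\Omega$ is close enough to $x_1$, the function
\[
D(x)+(1+2\eps')|x-x_2|
\]
attains its minimum on $\mathcal N$ at a point $x_0$ of the relative interior of $\mathcal N$. This point is not in $\Omega$, for otherwise a small move towards $x_2$ would decrease the function. So $x_0\in\Gamma$.

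Put $\psi_1=0$ if $D(x_0)=0$, and otherwise
\[
\psi_1=\tfrac14\big[D(x_0)+(1+2\eps')(|x_0-x_2|-|x-x_2|)\big]^2 .
\]
Then $\psi_1\le a$ near $x_0$, with equality at $x_0$, and $|\nabla\psi_1|^2=(1+2\eps')^2\psi_1$. Set
\[
\psi=\psi_1-\eps''d+Bd^2-|x-x_0|^4,
\]
where $\eps''\in(0,\eps')$ is such that $\partial_\nu\psi(x_0)\ne0$. At $x_0$, increasing $B$ leaves $W$ unchanged, increases $\psi''$, and adds $4B(\partial_\nu\psi)^2$ to $\nabla\psi\cdot\nabla W$. So $\psi$ is a barrier on $\{x_0\}$ for $B$ large. Moreover $|\nabla\psi(x_0)|\le C$ and $W(x_0)\le C\eps'$, with $C$ independent of $\eps'$.

Fix $(\tau,\xi)\in\mathcal E$ with $\tau,\xi>0$. For $\eps'$ small, Proposition \ref{Padj} applies to $(\tau,0)$ and to $(0,\xi)$. Take $\zeta$ supported in $\mathcal N$, and a sequence along which $M_h\ge e^{\eps/2h}$, as given by Lemma \ref{bar}. Then
\[
\|(1-\Pi_h(\tau,\xi))G\|_{\mathcal H}=O(h^\infty)M_h .
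\]
Theorem \ref{Tgap}, with $\chi\succ\chi_3$, gives $\langle\chi u,G\rangle_{\mathcal H}=O(h^\infty)M_h$. But $uG=c_*|G|$ and $\|G\|_{C^1}\le h^{-N}M_h$. So $\langle\chi u,G\rangle_{\mathcal H}\ge h^{N'}M_h$, a contradiction.

\medskip
\emph{Proof of (ii).} Take the multiplier of Proposition \ref{exist}. Suppose that $g$ vanishes on a subset of $(0,T)\times\Gamma$ of positive measure. By analyticity in $s$, each eigenfunction component $\phi_\lambda$ of $\varphi$ then has zero normal derivative on a subset of $\Gamma$ of positive measure. A harmonic function which vanishes on an open part of a smooth boundary, and whose normal derivative vanishes on a subset of positive measure of that part, is zero \cite{Lin}. Applied to $e^{\sqrt\lambda x_{n+1}}\phi_\lambda(x)$, this gives $\varphi=0$. Hence $g\ne0$ almost everywhere, and $|u|=c_*$.

Let $(c,c)\in\mathcal E$ with $c>0$, and let $\mathfrak f\in C_c^\infty(-c,c)$ be even and equal to $1$ near $0$. The operator
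\[
\mathcal S_h=\mathfrak f(hD_\theta)\,\mathfrak f\big(h\sqrt{-\Delta_{\bO}}\big)
\]
preserves constants. By the semiclassical functional calculus \cite[Theorem 14.9]{Zw}, its kernel is $O\big(h^{-n}(1+\operatorname{dist}/h)^{-N}\big)$ for every $N$. In the variables $(\theta,x)$, the box $\mathsf B=B_M(h,x)$ has all its sides of order $Mh$. Consequently
\[
\|1_{\mathsf B}-\mathcal S_h1_{\mathsf B}\|_{L^1}\le C|\mathsf B|/M .
\]
Theorem \ref{Tgap}, with a cutoff $\chi$ equal to $1$ near $\theta=1$, gives $\langle\chi u,\mathcal S_h1_{\mathsf B}\rangle=O(h^\infty)$. This proves \eqref{mean}.

Finally, fix $M\ge\max(1,2C)$. Let $\mathsf B=B_M(s,x)$ be a box contained in $(0,s_1)\times V$, with $s$ small, and let $\bar u$ be the mean of $u$ on it. The Poincar\'e inequality gives
\[
\tfrac12c_*|\mathsf B|\le\iint_{\mathsf B}|u-\bar u|\le C's\,|Du|(\mathsf B).
\]
Disjoint boxes fill a fixed proportion of each thin slab $(2^{-j-1},2^{-j})\times V$. So the variation of $u$ in this slab is bounded below independently of $j$, and the total variation is infinite.\qed

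\section{Application to semidiscrete approximations}

Let $\Gamma=\bO$, $r=2$ and $1<q<\infty$. The example in \cite{Ngu} has $q=6$. We consider it without zero order term. The method of \cite{LT,Ngu} minimizes a penalized discrete dual functional on each mesh. For a sequence of meshes, let $f_j\in L^2(\Omega)$ be the minimizers, embedded in the state space, and let $g_j(s)\in L^2(\bO)$ be their discrete observations. The computed controls are $u_j=\|g_j\|_{L^2}^{p-2}g_j$. We use only two properties of the scheme, which correspond to Lemma 3 and Theorem 3 of \cite{Ngu}:
\begin{enumerate}
\item[(H1)] For each $s>0$, $\|g_j(s)+\partial_\nu e^{-sA}f_j\|_{L^2(\bO)}=o(1)\|f_j\|_{L^2(\Omega)}$ as $j\to\infty$.
\item[(H2)] The sequence $(u_j)$ is bounded in $L^q(0,T;L^2(\bO))$, and its weak limit points are null controls for $y_0$.
\end{enumerate}

\begin{Corollary}
Let $y_0\ne0$. The dual functional
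\[
J^*(f)=\frac1p\int_0^T\|\partial_\nu e^{-sA}f\|_{L^2(\bO)}^p\,ds+\langle y_0,e^{-TA}f\rangle
\]
has no minimizer in $L^2(\Omega)$. Under (H1) and (H2), $\|f_j\|_{L^2(\Omega)}\to\infty$.
\end{Corollary}

\begin{proof}
For $f\in L^2(\Omega)$ put $g=-\partial_\nu e^{-sA}f$ and $u=\|g\|_{L^2}^{p-2}g$. This $u$ cannot be a null control for $y_0$ in $L^q(L^2)$. Otherwise $f\ne0$, and $e^{-sA}f$ would be a multiplier of finite order, contrary to Theorem \ref{TLq}.

If $f$ minimized $J^*$, the Euler equations in the directions $e_k$ would be exactly \eqref{moment} for $u$. This proves the first assertion.

If a subsequence of $(f_j)$ were bounded, we could assume that it converges weakly to some $f$. The operator $\partial_\nu e^{-sA}$ is compact, so (H1) gives $u_j(s)\to u(s)$ for each $s>0$. By (H2), $u$ would be a null control in $L^q(L^2)$.
\end{proof}

So, for this system, the boundedness hypothesis in Proposition 1 of \cite{Ngu} is satisfied by no nonzero initial state. The hyperplane condition on $t\mapsto e^{-tA}y_0$ proposed there cannot be sufficient for it, since on an interval that condition holds whenever all Fourier coefficients of $y_0$ are nonzero. Likewise, the minimizer in the remark following Theorem 2 of \cite{Ngu} must be understood in the generalized sense of Proposition \ref{exist}. We do not claim that the controls $u_j$ fail to converge, only that their convergence cannot be derived from a bound on the $f_j$.

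\section*{Appendix: proof of the lemmas}

\begin{proof}[Proof of Lemma \ref{carl}]
Increasing $\kappa$ slightly makes both inequalities in \eqref{adm} strict. They are affine in $\kappa$, so a partition of unity gives a smooth function $\kappa(x)$ for which they hold on $\mathcal K$.

Let $v=e^\phi f$, which we may take real. Then $e^\phi P_\sigma f=\mathsf Sv+\mathsf Av$, where
\[
\mathsf S=\Delta+V,\qquad V=s^{-2}W-\sigma\vartheta',\qquad\mathsf A=\sigma\partial_s-2\nabla\phi\cdot\nabla-\Delta\phi .
\]
Integration by parts, using $v|_{\bO}=0$, gives
\begin{align*}
2\langle\mathsf Sv,\mathsf Av\rangle={}&\iint\frac4s\psi''(\nabla v,\nabla v)+\Big(\frac{2\sigma W+2\nabla\psi\cdot\nabla W}{s^3}+\vartheta''-\frac{\Delta^2\psi}s\Big)v^2\\
&-2\int\!\!\int_{\bO}\frac{\partial_\nu\psi}s|\partial_\nu v|^2,
\end{align*}
and
\[
\int_\Omega\kappa|\nabla v|^2=\int_\Omega\big(\kappa V+\tfrac12\Delta\kappa\big)v^2-\kappa v\,\mathsf Sv .
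\]
We use $\psi''\ge-\kappa\,\mathrm{Id}$ and $4s^{-1}|\kappa v\,\mathsf Sv|\le|\mathsf Sv|^2+4\kappa^2s^{-2}v^2$. Since $\|e^\phi P_\sigma f\|^2\ge\|\mathsf Sv\|^2+2\langle\mathsf Sv,\mathsf Av\rangle$, we obtain
\begin{align*}
\|e^\phi P_\sigma f\|^2&+2\int\!\!\int_{\bO}\frac{(\partial_\nu\psi)_+}s|\partial_\nu v|^2\\
&\ge\iint s^{-3}\Big(2(\sigma-2\kappa)W+2\nabla\psi\cdot\nabla W-C\eps_0-Cs\Big)v^2 .
\end{align*}
The last bracket is bounded below by a positive constant when $\eps_0$ and $s_0$ are small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{loc}]
The operator $\Lambda$ is a scalar pseudodifferential operator of order one \cite{See}. So all iterated commutators of $S$ with $\mathcal Q$ are bounded. Let $Z_1=1_{\{S\le l\}}$ and $Z_2=1_{\{S\ge l+k\}}$. Differentiating $e^{t(S-l)}Z_1\mathcal QZ_2e^{-t(S-l)}$ in $t$, first on bounded spectral intervals, we get
\[
Z_1\mathcal QZ_2=-\int_0^\infty e^{t(S-l)}Z_1[S,\mathcal Q]Z_2e^{-t(S-l)}\,dt .
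\]
Hence $\|Z_1\mathcal QZ_2\|\le k^{-1}\|Z_1[S,\mathcal Q]Z_2\|$. Iterate $N$ times.
\end{proof}

\section{Conclusion}

For Dirichlet null control of the heat equation from the whole boundary of a smooth domain, and for $1<q\le\infty$, $2\le r\le\infty$, duality always provides a multiplier, and its final datum never lies in a Sobolev space. Under a pointwise bound the same holds for any open part of the boundary, and the optimal control chatters everywhere on that part. The common cause is the frequency gap of null controls.

Three questions are left open. The first is to extend Theorem \ref{TLq} to $\Gamma\ne\bO$, where the control may concentrate at the edge of $\Gamma$. The second is to treat interior controls with $q\ne2$. The third is to find the exact value of $\delta(\varphi)$ in domains other than balls.

\begin{thebibliography}{99}
\bibitem{CGL} C. Carthel, R. Glowinski, J.-L. Lions, On exact and approximate boundary controllabilities for the heat equation: a numerical approach, J. Optim. Theory Appl. 82 (1994), 429--484.
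\bibitem{Chr} C. Christof, A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation, arXiv:2506.12768.
\bibitem{DE} J. Dard\'e, S. Ervedoza, On the reachable set for the one-dimensional heat equation, SIAM J. Control Optim. 56 (2018), 1692--1715.
\bibitem{EZ} S. Ervedoza, E. Zuazua, Sharp observability estimates for heat equations, Arch. Ration. Mech. Anal. 202 (2011), 975--1017.
\bibitem{Fat} H. O. Fattorini, Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems, Elsevier, 2005.
\bibitem{FCZ} E. Fern\'andez-Cara, E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000), 583--616.
\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.
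\bibitem{John} F. John, On linear partial differential equations with analytic coefficients. Unique continuation of data, Comm. Pure Appl. Math. 2 (1949), 209--253.
\bibitem{Kan} Y. Kannai, Off diagonal short time asymptotics for fundamental solutions of diffusion equations, Comm. Partial Differential Equations 2 (1977), 781--830.
\bibitem{LT} S. Labb\'e, E. Tr\'elat, Uniform controllability of semidiscrete approximations of parabolic control systems, Systems Control Lett. 55 (2006), 597--609.
\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.
\bibitem{Lin} F.-H. Lin, Nodal sets of solutions of elliptic and parabolic equations, Comm. Pure Appl. Math. 44 (1991), 287--308.
\bibitem{LLZ} X. Liu, Q. L\"u, X. Zhang, Finite codimensional controllability, and optimal control problems with endpoint state constraints, arXiv:1810.01334.
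\bibitem{MiZ} S. Micu, E. Zuazua, Regularity issues for the null-controllability of the linear 1-d heat equation, Systems Control Lett. 60 (2011), 406--413.
\bibitem{MuZ} A. M\"unch, E. Zuazua, Numerical approximation of null controls for the heat equation: ill-posedness and remedies, Inverse Problems 26 (2010), 085018.
\bibitem{Ngu} T. Nguyen, The uniform controllability property of semidiscrete approximations for the parabolic distributed parameter systems in Banach spaces, arXiv:1106.4988.
\bibitem{Sch} E. J. P. G. Schmidt, The ``bang-bang'' principle for the time-optimal problem in boundary control of the heat equation, SIAM J. Control Optim. 18 (1980), 101--107.
\bibitem{See} R. T. Seeley, Complex powers of an elliptic operator, Proc. Sympos. Pure Math. 10 (1967), 288--307.
\bibitem{WXZ} G. Wang, Y. Xu, Y. Zhang, Attainable subspaces and the bang-bang property of time optimal controls for heat equations, SIAM J. Control Optim. 53 (2015), 592--621.
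\bibitem{Zw} M. Zworski, Semiclassical Analysis, Graduate Studies in Mathematics 138, Amer. Math. Soc., 2012.
\end{thebibliography}

\end{document}
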